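# The Minimax Regret of Distributed Online Nonconvex Optimization with One-Point Feedback for Every Deviation and Path Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents faces smooth, nonconvex, time-varying losses on $\mathbb R^d$, and each agent sees one value of its own loss per round. Hua, Liu, Hong, Johansson and Wang proposed residual feedback as a way to match two-point methods when the deviation $\Theta$ of the losses and the path length $\omega$ of the benchmark are small. Their bound on the first-order regret is $\mathcal O((1+\Theta^2+\omega^2)\sqrt T)$. We determine when such a match is possible. Put $S=1+\omega$. For a fixed dimension and network and all $\Theta,S\in[1,T]$, the minimax regret has order
$$\sqrt{\Theta S}+\Theta^{2/3}S^{1/3}$$
with one-point feedback. It has order $\sqrt{\Theta S}$ with two-point feedback or full information. These rates contain no logarithm and no further factor of $T$. One point is therefore as good as two exactly when $\Theta=\mathcal O(1+\omega)$. When $\Theta/S$ is large, the one-point rate on a ball is $(d^2/n)^{1/3}\Theta^{2/3}S^{1/3}$ up to universal constants. For bounded losses that change arbitrarily, this improves the static one-point exponent from $3/4$ to $2/3$ and shows that $2/3$ is optimal.

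## I. Introduction

In distributed online optimization, agents make repeated decisions, receive private information about changing losses, and communicate with their neighbors. For nonconvex losses, competing with a global minimizer is intractable. Following Lu and Wang [2], performance is instead measured by the *first-order regret*
$$\sum_{k=1}^T\langle\nabla f_k(x_k),\,x_k-u_k\rangle$$
against a benchmark sequence $(u_k)$. With gradients, its static version is $\mathcal O(\sqrt T)$, and two values of each loss can take the place of a gradient.

A changing system often cannot be evaluated twice in the same state. Hua et al. [1] therefore use residual feedback [4], which subtracts values observed in consecutive rounds. Their work raises a basic question: how slowly must the losses change for one value per round to be as useful as two, and what is lost when they change faster? This paper answers the question with matching upper and lower bounds.

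### A. Related Works

Static and dynamic first-order regret under gradient and two-point feedback were studied in [2], [3]. With one-point feedback, the bound of [1] is sublinear only when both the deviation and the path length are $o(T^{1/4})$. Without slow variation, Zhang et al. [5] obtain static exponents arbitrarily close to $3/4$, in a model that also has time-varying constraints. Recent work on stationarity under drift includes [6] for gradient feedback and [7] for one-point direct search. We know of no earlier minimax characterization for one-point feedback in terms of deviation and path length.

For convex losses and ordinary regret, gradient estimation gives $T^{3/4}$ [8], and $T^{2/3}$ up to logarithms under smoothness [9]. Hu et al. [12] show that these exponents cannot be improved using only bias and variance bounds for the estimator. Other algorithms do reach $\sqrt T$ up to logarithms [10], [11], so it is natural to hope for the same for first-order regret. Our lower bound rules this out for every algorithm.

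For smooth convex losses with squared gradient variation $V_T$, gradient feedback gives dynamic regret $\mathcal O(\sqrt{(V_T+S)S})$ [13]. A two-point version appears in [14]. In terms of the deviation, these bounds read $\sqrt{\Theta S}+S$. Our result removes the additive $S$ and needs no convexity.

We use several known tools.

- Randomized differences of consecutive measurements appear in [4], [15], and orthogonal query directions in [16].
- Sampling in barrier ellipsoids comes from [17], [9], and the reflected gradient step from [18].
- Our averaging step has the form of linear coupling [19] and schedule-free optimization [20]. Its random weight adapts an idea from online-to-nonconvex conversion [21], [22].
- The lower bound uses the van Trees argument [23]. The factor $d^2$ in noisy value queries goes back to [24].

### B. Main Contributions

1. We give a one-point algorithm whose regret is $\mathcal O(\sqrt{\Theta S}+\Theta^{2/3}S^{1/3})$ on any convex body and over time-varying digraphs (Theorem 1). It is sublinear whenever $\Theta=o(T)$. The algorithm randomizes the decisions as well as the queries, which reduces the cost of smoothing from the radius to its square.
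2. We prove a matching lower bound for all algorithms (Theorem 2). The proof shows that a small first-order regret against the endpoint of a martingale forces the agents to track the whole martingale.
3. We determine the two-point and full-information rates as well. This identifies exactly when the second query improves the order of the regret (Corollary 1).

**Table I. First-order regret for smooth nonconvex losses, with $d$ and the network fixed.**

| Reference | Feedback | Benchmark | Regret |
|---|---|---|---|
| [2] | Gradient | Static | $\mathcal O(\sqrt T)$ |
| [5] | One-point | Static | $\mathcal O(T^{3/4+\epsilon})$ |
| [1] | One-point | Dynamic | $\mathcal O((1+\Theta^2+\omega^2)\sqrt T)$ |
| This paper | One-point | Static, $\Theta=T$ | $\asymp T^{2/3}$ |
| This paper | One-point | Any path length | $\asymp\sqrt{\Theta S}+\Theta^{2/3}S^{1/3}$ |
| This paper | Two-point or full | Any path length | $\asymp\sqrt{\Theta S}$ |

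### C. Outline

Section II states the problem and Section III gives the algorithm. Section IV contains the results, and Section V concludes. The proofs are in the Appendix.

*Notations:* Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\mathcal P_K$ is the projection onto $K$. The letters $c,C$ denote positive universal constants. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants depending only on the dimension and the network.

## II. Problem Formulation

### A. Graph Theory

In round $k$, the agents $1,\dots,n$ send messages along the edges of a digraph $\mathcal G_k$.

**Assumption 1.** A message held by any agent at the start of any round, and relayed by everyone who receives it, reaches all agents within $\tau$ rounds.

Suppose, as in [1], that the union of the graphs over each successive window of $U$ rounds is strongly connected. Each complete window then informs a new agent, so one can take $\tau=nU$. The graphs need not be balanced.

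### B. Distributed Online Nonconvex Optimization

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\Omega^+=\Omega+\mathbb B$. An adversary fixes losses $f_{i,k}$ before play begins. The global loss is $f_k=\frac1n\sum_i f_{i,k}$.

In round $k$, agent $i$ chooses a decision $x_{i,k}\in\Omega$ and a query point in $\Omega^+$. It observes $f_{i,k}$ at the query point and then communicates. As in [1], the query may differ from the decision and may lie outside $\Omega$. *Two-point feedback* allows two queries of $f_{i,k}$. *Full information* reveals all losses of round $k$ to all agents after the decisions are made.

**Assumption 2.** The diameter of $\Omega$ is at most $1$. Each $\nabla f_{i,k}$ is $1$-Lipschitz on $\Omega^+$ and has norm at most $1$ on $\Omega$.

**Assumption 3.** For some $\Theta\in[1,T]$ and $\theta=\Theta/T$, we have $|f_{i,k+1}-f_{i,k}|\le\theta$ on $\Omega^+$ for all $i,k$.

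The constants in Assumption 2 are a normalization. For diameter $D$, Lipschitz constant $L_0$ and smoothness $L_1$, measure lengths in units of $D$ and losses in units of $\max\{L_0D,L_1D^2\}$. Up to a factor of $n$, $\Theta$ is the deviation $\Theta_T$ of [1], taken over the set where queries occur. Losses bounded by $1/2$ in absolute value satisfy Assumption 3 with $\Theta=T$.

**Lemma 1.** For $x\in\Omega$, we have $\|\nabla f_{i,k}(x)-\nabla f_{i,k'}(x)\|\le2\sqrt{|k-k'|\theta}$.

### C. Smoothing and Barriers

Let $s$ be uniform on the unit sphere and $\xi$ uniform on $\mathbb B$. For a symmetric matrix $Q$, the divergence theorem gives the identity used in [8], [9]:
$$\mathbb E[f(m+\mu Qs)\,s]=\frac{\mu}{d}\,Q\,\mathbb E\nabla f(m+\mu Q\xi).\tag{1}$$

Fix a $\nu$-self-concordant barrier $\phi$ for $\Omega$ with $1\le\nu\le d$. Every convex body has one [26]. For a ball of radius $r$, the barrier $-\log(r^2-\|x\|^2)$ has $\nu=1$.

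Write $\|h\|_z^2=h^\top\nabla^2\phi(z)h$. For interior points $z,y$ and any $u\in\Omega$, the following hold [25, Sections 4.1–4.2]:
$$\{z+h:\|h\|_z\le1\}\subseteq\Omega,\qquad\langle\nabla\phi(y),u-y\rangle\le\nu,\tag{2}$$
$$\langle\nabla\phi(y)-\nabla\phi(z),y-z\rangle\ge\frac{\|y-z\|_z^2}{1+\|y-z\|_z}.\tag{3}$$

**Lemma 2.** For every interior point $z$ and every $u\in\Omega$,
$$\|z-u\|_z\le4\nu+\langle\nabla\phi(z),z-u\rangle.$$

### D. Dynamic Regret

For $0\le\omega\le T-1$, let $\mathcal U_\omega$ be the set of sequences in $\Omega$ with $\sum_{k<T}\|u_{k+1}-u_k\|\le\omega$, and put $S=1+\omega$. The regret of agent $j$ is
$$\mathcal R_j=\mathbb E\sup_{u\in\mathcal U_\omega}\sum_{k=1}^T\langle\nabla f_k(x_{j,k}),\,x_{j,k}-u_k\rangle.\tag{4}$$

The case $\omega=0$ is the static regret of [1], [2]. The case $\omega=T-1$ bounds the dynamic regret defined in [1]. Taking $\omega$ to be the path length of the global minimizers covers the benchmark used in the proofs of [1].

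## III. The Dithered Residual Algorithm

Let $B$ be the least positive multiple of $4d$ with $B\ge\tau$, so that $\nu\le B\le4d+\tau$. Divide time into blocks of $B$ rounds.

Two independent copies of Algorithm 1 act on the odd and the even blocks, a standard way to absorb delay [28]. While one copy acts, the messages of the other reach all agents. We index the blocks of one copy by $b$ and denote their sets of rounds by $I_b$.

The inputs are a radius $0<\mu\le\sqrt\theta$ and a step size $\eta>0$. Define
$$\rho=\min\Big\{1,\frac1{4\eta}\Big\},\qquad\beta=\frac{\mu^2}{\rho},\qquad\chi=\begin{cases}1,&\eta\le1/4,\\0,&\eta>1/4.\end{cases}$$

**Algorithm 1 (one copy).**

*Initialize* $z_1=v_0=\arg\min\phi$ and $\hat g_0=0$. For $b=1,2,\dots$, do the following.

1. **Center.** Take a common random $\lambda_b\in[0,1]$ with density $\rho^{-1}\lambda^{1/\rho-1}$. Set
$$v_b=z_b+\lambda_b(v_{b-1}-z_b),\qquad m_b=\rho z_b+(1-\rho)v_b,$$
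$$P_b=\big(I+(\mu/\rho)^2\nabla^2\phi(z_b)\big)^{-1/2}.$$

2. **Decisions.** In round $k\in I_b$, agent $i$ plays $x_{i,k}=m_b+\mu P_b\xi_{i,k}$, with $\xi_{i,k}$ uniform on $\mathbb B$.

3. **Queries.** Split $I_b$ into groups of $4d$ consecutive rounds, and each group into two halves of $d$ consecutive pairs of rounds. For each group, agent $i$ draws a uniformly random orthonormal basis $s_1,\dots,s_d$. By a fair coin, it assigns $Q=P_b$ to one half and $Q=I$ to the other. In the $l$-th pair $(k,k+1)$ of a half, it measures
$$r_l^Q=\frac{f_{i,k+1}(m_b+\mu Qs_l)-f_{i,k}(m_b-\mu Qs_l)}{2\mu}.\tag{5}$$
Its estimate for the group is
$$\sum_{l=1}^d r_l^{P_b}s_l+(I-P_b)\sum_{l=1}^d r_l^{I}s_l.\tag{6}$$

4. **Communication.** Each agent averages its group estimates and broadcasts the result by relaying. Let $\hat g_b$ be the average of the $n$ results.

5. **Update.** With $\delta_b=\hat g_b-\hat g_{b-1}$, set
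$$z_{b+1}=\arg\min_z\Big\{\langle\hat g_b+\chi\delta_b,z\rangle+\beta\phi(z)+\frac{\|z-z_b\|^2}{2\eta}\Big\}.\tag{7}$$

All random draws are independent. Agent 1 draws $\lambda_{b+1}$ and sends it in Step 4, and the value of $\lambda_1$ is irrelevant. Thus all agents hold the same $z_b,v_b,m_b$.

The *two-point version* differs only in (5). It queries both points $m_b\pm\mu Qs_l$ in each round of the pair and averages the two same-round difference quotients.

**Remark 1.** An estimator of radius $\mu$ measures a gradient averaged over a neighborhood. If the agent plays the center, this causes a bias of order $\mu$ per round. If it plays a random point of the neighborhood, the averaged gradient is exactly the one that appears in its regret, and the displacement costs only $\mu^2$. Near the boundary the neighborhood must be flattened. The second term of (6) keeps the variance bounded there, and the barrier in (7) pays for the resulting bias.

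**Remark 2.** For small steps, $m_b=z_b$ and (7) is a reflected gradient step. A fast benchmark calls for steps much larger than smoothness normally permits. The random averaging in Step 1 makes such steps possible without convexity.

## IV. Performance Analysis via Dynamic Regret

Assumptions 1–3 hold throughout, except in Corollary 3.

### A. Properties of the Gradient Estimator

Let $\mathbb E_b$ denote expectation given $\lambda_b$ and everything drawn before block $b$. Let $F_b$ be the global loss in the first round of $I_b$, and put
$$G_b=\frac1B\sum_{k\in I_b}\mathbb E_b\nabla f_k(x_{j,k}).$$
This vector does not depend on $j$. Set
$$V=\frac{400d^2\kappa^2}{nB},\qquad\kappa=\begin{cases}\theta/\mu,&\text{one-point feedback},\\\sqrt\theta,&\text{two-point feedback}.\end{cases}$$

**Lemma 3.** All decisions lie in $\Omega$ and all queries lie in $\Omega^+$. Write $\hat g_b=G_b+a_b+\varepsilon_b$, where $a_b=\mathbb E_b\hat g_b-G_b$. Then $\mathbb E_b\|\varepsilon_b\|^2\le V$ and $\|a_b\|\le\mu$. Moreover, for every $u\in\Omega$,
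$$|\langle a_b,z_b-u\rangle|\le\beta\big(4\nu+\langle\nabla\phi(z_b),z_b-u\rangle\big).\tag{8}$$

The next lemma replaces the convexity inequality in the usual analysis of linear coupling.

**Lemma 4.** Let $y_b=\rho z_b+(1-\rho)v_{b-1}$. Then $y_{b+1}=m_b+\rho(z_{b+1}-z_b)$, and for $k\in I_b$,
$$\mathbb E\langle\nabla f_k(x_{j,k}),m_b-z_b\rangle\le\frac1\rho\Big(\mathbb E[F_b(y_b)-F_b(m_b)]+3B\theta\Big).$$

Lemmas 1–4 are proved in Appendices A and B.

### B. Nonconvex Case

Define
$$X_\nu=\min\Big\{\Big(\frac{\nu d^2}{n}\Big)^{1/3}\Theta^{2/3}S^{1/3},\ \nu\Theta\Big\}.$$

**Theorem 1.** Run Algorithm 1 with $\eta=\sqrt{BS/(B\Theta+TV)}$.

(i) With one-point feedback and $\mu=\sqrt{X_\nu/(\nu T)}$, every agent satisfies
$$\mathcal R_j\le C\big(X_\nu+(d+\tau)\sqrt{\Theta S}\big).$$

(ii) With two-point feedback and $\mu=T^{-1/2}$, every agent satisfies
$$\mathcal R_j\le C(d+\tau)\sqrt{\Theta S}.$$

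*Proof.* See Appendix C.

**Theorem 2.** Let $\Omega=\frac12\mathbb B$, and fix any $d,n$, any agent $j$ and any $\Theta,S\in[1,T]$. The following hold for every randomized algorithm, even if all observations are shared immediately.

(i) With full information, some admissible loss sequence gives $\mathcal R_j\ge c\sqrt{\Theta S}$.

(ii) With one-point feedback, some admissible loss sequence gives $\mathcal R_j\ge c\big(X_1+\sqrt{\Theta S}\big)$.

*Proof.* See Appendix D.

For $\Omega=\frac12\mathbb B$, let $\mathfrak R^{\rm one}$, $\mathfrak R^{\rm two}$ and $\mathfrak R^{\rm full}$ be the minimax values of $\max_j\mathcal R_j$ under the three feedback models.

**Corollary 1.** Uniformly over $T$ and $\Theta,S\in[1,T]$,
$$\mathfrak R^{\rm one}\asymp\sqrt{\Theta S}+\Theta^{2/3}S^{1/3},\qquad\mathfrak R^{\rm two}\asymp\mathfrak R^{\rm full}\asymp\sqrt{\Theta S}.$$
Consequently,
$$\frac{\mathfrak R^{\rm one}}{\mathfrak R^{\rm two}}\asymp1+\Big(\frac{\Theta}{1+\omega}\Big)^{1/6}.$$
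If $\Theta/S\ge n^2(d+\tau)^6/d^4$, then $\mathfrak R^{\rm one}$ is within universal constant factors of $(d^2/n)^{1/3}\Theta^{2/3}S^{1/3}$.

*Proof.* Apply Theorems 1 and 2 with $\nu=1$. If $\Theta\ge S$, then $X_1\asymp\Theta^{2/3}S^{1/3}$. If $\Theta\le S$, both of these quantities are at most $\sqrt{\Theta S}$. Under the last condition of the corollary, $X_1$ equals the first entry of its minimum and is at least $(d+\tau)\sqrt{\Theta S}$. ∎

**Remark 3.** Consider a static benchmark. One-point feedback attains $\mathcal O(\sqrt T)$ if and only if $\Theta=\mathcal O(T^{3/4})$, whereas the bound of [1] needs $\Theta=\mathcal O(1)$. For $\Theta=T$ and large $T$, the minimax regret has order $(d^2/n)^{1/3}T^{2/3}$. It improves with the number of agents and does not depend on the communication delay.

**Remark 4.** In [1] the benchmark is chosen outside the expectation, which gives a weaker regret than (4). Theorem 1 therefore covers it. When $X_1\ge10S$, the lower bound $cX_1$ also holds for that weaker regret, because the benchmark in its proof depends only on the losses.

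### C. Convex Case

Convexity gives $f_k(x)-f_k(u)\le\langle\nabla f_k(x),x-u\rangle$, so Theorem 1 yields the following.

**Corollary 2.** If the global losses $f_k$ are convex on $\Omega$, the one-point algorithm satisfies
$$\mathbb E\sup_{u\in\mathcal U_\omega}\sum_{k=1}^T\big(f_k(x_{j,k})-f_k(u_k)\big)\le C\big(X_\nu+(d+\tau)\sqrt{\Theta S}\big).$$

The losses that force the term $X_1$ in Theorem 2 are themselves convex and bounded. For one agent and bounded convex losses, ordinary static regret is $d^{3/2}\sqrt T$ or less, up to logarithms [11]. First-order regret is therefore polynomially harder than ordinary regret under one-point feedback. Without smoothness the gap widens, and the exponent of [8] cannot be improved.

**Corollary 3.** Let $n=1$, $\omega=0$, $\Omega=\frac12\mathbb B$ and $T\ge d^2$. For every one-point algorithm, there are convex, differentiable, $1$-Lipschitz losses, bounded by $3$ on $\Omega^+$, with $\mathcal R_1\ge c\sqrt d\,T^{3/4}$.

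*Proof.* See Appendix E.

## V. Conclusion

We have determined how the minimax first-order regret depends on the deviation and the path length under one-point, two-point and full-information feedback. Using one query instead of two costs a factor of order $1+(\Theta/(1+\omega))^{1/6}$.

The upper bounds assume an oblivious adversary and known bounds on $\Theta$ and $\omega$, and agents relay up to $n$ vectors at a time. We have not shown that the factor $d+\tau$ multiplying $\sqrt{\Theta S}$ is optimal, nor the factor $\nu^{1/3}$ for general bodies.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $h=f_{i,k}-f_{i,k'}$ and $r^2=|k-k'|\theta>0$. If $r\ge1$, the claim follows from $\|\nabla h(x)\|\le2$. Otherwise $x\pm re\in\Omega^+$ for every unit vector $e$. Since $h$ is $2$-smooth and $|h|\le r^2$,
$$2r\langle\nabla h(x),e\rangle\le h(x+re)-h(x-re)+2r^2\le4r^2.\qquad∎$$

*Lemma 2.* Let $y=(z+u)/2$. By (3) and $t^2/(1+t)\ge t-1$,
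$$\langle\nabla\phi(y)-\nabla\phi(z),u-z\rangle\ge\|u-z\|_z-2.$$
By (2), $\langle\nabla\phi(y),u-z\rangle\le2\nu$. Combine the two inequalities and use $\nu\ge1$. ∎

### B. Proofs of Lemmas 3 and 4

*Lemma 3.* We drop the index $b$. The definition of $P$ gives $0\prec P\preceq I$ and $\|(\mu/\rho)P\xi\|_z\le1$ for $\xi\in\mathbb B$. By induction $v\in\Omega$. Hence, by (2),
$$m+\mu P\xi=\rho\big(z+(\mu/\rho)P\xi\big)+(1-\rho)v\in\Omega.$$
The queries lie in $\Omega^+$ because $\mu\le1$.

*Bias.* Let $G^Q_{i,k}=\mathbb E_\xi\nabla f_{i,k}(m+\mu Q\xi)$, and let $G^Q$ be its average over all agents and all $k\in I_b$. Then $G_b=G^P$. Given the coin, (1) and the symmetry of $s_l$ show that $r_l^Qs_l$ has mean
$$\frac1{2d}\,Q\,(G^Q_{i,k}+G^Q_{i,k+1}).$$
Sum over $l$, and average over the coin, the groups and the agents. This gives $\mathbb E_b\hat g=PG^P+(I-P)G^I$, so
$$a=(I-P)(G^I-G^P).$$

Smoothness gives $\|G^I-G^P\|\le\mu\,\mathbb E\|(I-P)\xi\|\le\mu$, and hence $\|a\|\le\mu$. Since $1-(1+t^2)^{-1/2}\le t$ for $t\ge0$, diagonalizing $\nabla^2\phi(z)$ gives $\|(I-P)h\|\le(\mu/\rho)\|h\|_z$. Therefore $|\langle a,z-u\rangle|\le\beta\|z-u\|_z$, and Lemma 2 proves (8).

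*Variance.* Fix an agent, a group and its coin. Let $g$ be the gradient at $m$ of the agent's first loss in the group. By smoothness, Assumption 3 and Lemma 1,
$$r_l^Q=\langle Qg,s_l\rangle+\langle Qh_l,s_l\rangle+t_l,$$
where $h_l$ does not depend on the basis and
$$\|h_l\|\le4\sqrt{d\theta},\qquad|t_l|\le\frac\mu2+\frac{\theta}{2\mu}.$$
In the two-point version the term $\theta/(2\mu)$ is absent. In both versions $|t_l|\le\kappa$ and $\sqrt\theta\le\kappa$.

We have $\sum_l\langle Qg,s_l\rangle s_l=Qg$ and $\mathbb E\langle Qh_l,s_l\rangle^2\le16\theta$. By orthonormality, the $L^2$ distance from $\sum_lr_l^Qs_l$ to $Qg$ is at most $4\sqrt{d\theta}+\sqrt d\,\kappa\le5\sqrt d\,\kappa$.

Thus (6) is within $10\sqrt d\,\kappa$ of $g$ in $L^2$, and its variance is at most $100d\kappa^2$. The vector $\hat g$ averages $nB/(4d)$ conditionally independent group estimates, so its variance is at most $V$. ∎

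*Lemma 4.* The formula for $y_{b+1}$ follows from the definitions, as does $m_b=z_b+\lambda_b(y_b-z_b)$. Condition on $z_b$, $y_b$ and $\xi_{j,k}$. These are independent of $\lambda_b$, and $z_b$ determines $P_b$. Put
$$h(\lambda)=f_k\big(z_b+\lambda(y_b-z_b)+\mu P_b\xi_{j,k}\big).$$
The inner product in the lemma equals $\lambda_bh'(\lambda_b)$. Integration by parts gives
$$\mathbb E[\lambda_bh'(\lambda_b)]=\frac1\rho\int_0^1\lambda^{1/\rho}h'(\lambda)\,d\lambda=\frac1\rho\big(h(1)-\mathbb Eh(\lambda_b)\big).$$
Replacing $f_k$ by $F_b$ changes each of the two values by at most $B\theta$. Removing the mean-zero displacement $\mu P_b\xi_{j,k}$ changes each expectation by at most $\mu^2/2$. Finally, $\mu^2\le B\theta$. ∎

### C. Proof of Theorem 1

Let $N=\lfloor T/(2B)\rfloor$. Each round contributes at most $1$ to the regret, so the rounds after $2BN$ contribute at most $2B$. We may assume $N\ge1$ and bound the regret of one copy on its blocks $1,\dots,N$.

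Fix $j$ and $u\in\mathcal U_\omega$. Write $x_k=x_{j,k}$ and $g_k=\nabla f_k(x_k)$. Let $\bar g_b$ and $\bar u_b$ be the averages of $g_k$ and $u_k$ over $I_b$, and set $\bar u_0=\bar u_1$.

The sequence $(\bar u_b)$ is an average of $B$ subsequences of $u$, so its path length is at most $\omega$. Hence, for any points $w_b\in\Omega$,
$$\sum_{b=1}^N\big(\|w_b-\bar u_b\|^2-\|w_{b+1}-\bar u_b\|^2\big)\le1+2\omega\le2S.\tag{9}$$

Put $e_b=\hat g_b-\nabla F_b(m_b)$ and $E^2=V+16B\theta$. For $k\in I_b$, Lemmas 1 and 3 give
$$\|g_k-\nabla F_b(m_b)\|\le\mu+2\sqrt{B\theta}\le3\sqrt{B\theta},\qquad\mathbb E\|e_b\|^2\le E^2.\tag{10}$$

Let $\zeta_b=\bar g_b-G_b-\varepsilon_b$, so that $\bar g_b=\hat g_b-a_b+\zeta_b$. The regret on block $b$ equals
$$\sum_{k\in I_b}\langle g_k,x_k-m_b\rangle+\sum_{k\in I_b}\langle g_k,\bar u_b-u_k\rangle+B\langle\bar g_b,m_b-z_b\rangle+B\langle\hat g_b-a_b+\zeta_b,z_b-\bar u_b\rangle.\tag{11}$$
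In each step below, the dependence on $u$ is removed before expectations are taken.

**Step 1: terms within blocks.** The displacement $x_k-m_b$ has conditional mean zero, so
$$\mathbb E\langle g_k,x_k-m_b\rangle=\mathbb E\langle g_k-\nabla f_k(m_b),x_k-m_b\rangle\le\mu^2.$$
The first terms of (11) thus total at most $T\mu^2$ in expectation.

Since $\sum_{k\in I_b}(\bar u_b-u_k)=0$, we may subtract $\nabla F_b(m_b)$ from $g_k$ in the second term. By (10), the second terms total at most
$$3\sqrt{B\theta}\,\min\{T,B\omega\}\le3B\sqrt{\Theta S}.$$

**Step 2: noise.** We have $\mathbb E_b\zeta_b=0$. Decisions and queries are conditionally independent, so $\mathbb E\|\zeta_b\|^2\le9B\theta+V\le E^2$.

Following [27], define auxiliary points $w_1=z_1$ and $w_{b+1}=\mathcal P_\Omega(w_b-\eta\zeta_b)$. Nonexpansiveness of the projection and (9) give
$$\sum_b\langle\zeta_b,w_b-\bar u_b\rangle\le\frac S\eta+\frac\eta2\sum_b\|\zeta_b\|^2.$$
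Also $\mathbb E\langle\zeta_b,z_b-w_b\rangle=0$. Therefore
$$\mathbb E\sup_u\sum_b\langle\zeta_b,z_b-\bar u_b\rangle\le\frac S\eta+\frac\eta2NE^2.\tag{12}$$

**Step 3: bias.** Apply (8) with the point $\bar u_{b-1}$, and use $\|a_b\|\le\mu$ to pass from $\bar u_{b-1}$ to $\bar u_b$. Note that $\nabla\phi(z_1)=0$, and that the right side of (8) at index $N+1$ is nonnegative by Lemma 2. We obtain
$$-\sum_{b=1}^N\langle a_b,z_b-\bar u_b\rangle\le\beta\sum_{b=1}^N\langle\nabla\phi(z_{b+1}),z_{b+1}-\bar u_b\rangle+8\nu\beta N+\mu\min\{\omega,N\}.\tag{13}$$
The last term is at most $\sqrt{\Theta S}$.

**Step 4: the main term.** It remains to bound
$$\mathcal M=\sum_{b=1}^N\Big[\langle\hat g_b,z_b-\bar u_b\rangle+\beta\langle\nabla\phi(z_{b+1}),z_{b+1}-\bar u_b\rangle+\langle\bar g_b,m_b-z_b\rangle\Big].$$
We claim that
$$\mathbb E\sup_u\mathcal M\le\frac{2S}\eta+18\eta\Theta+11\eta NE^2.\tag{14}$$

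Let $\Delta_b=z_b-z_{b+1}$. The minimizer in (7) is an interior point, so
$$\beta\nabla\phi(z_{b+1})=\Delta_b/\eta-\hat g_b-\chi\delta_b.$$
Also $2\langle\Delta_b,z_{b+1}-\bar u_b\rangle=\|z_b-\bar u_b\|^2-\|z_{b+1}-\bar u_b\|^2-\|\Delta_b\|^2$. With (9), this yields
$$\mathcal M\le\frac S\eta+\sum_b\Big[\langle\hat g_b,\Delta_b\rangle-\chi\langle\delta_b,z_{b+1}-\bar u_b\rangle+\langle\bar g_b,m_b-z_b\rangle-\frac{\|\Delta_b\|^2}{2\eta}\Big].\tag{15}$$

*Case $\eta\le1/4$.* Here $\chi=1$ and $m_b=z_b$. The first two terms in the bracket equal
$$\langle\delta_b,\Delta_b\rangle+\langle\hat g_{b-1},z_b-\bar u_b\rangle-\langle\hat g_b,z_{b+1}-\bar u_b\rangle.$$
The last two terms of this expression sum to $\sum_b\langle\hat g_b,c_b\rangle$, where $c_b=\bar u_b-\bar u_{b+1}$ for $b<N$ and $c_N=\bar u_N-z_{N+1}$. We have $\|c_b\|\le1$, $\sum_b\|c_b\|\le S$ and $\|\nabla F_b(m_b)\|\le1$. Hence
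$$\sum_b\langle\hat g_b,c_b\rangle\le S+\frac S{4\eta}+\eta\sum_b\|e_b\|^2.$$

Next, $\langle\delta_b,\Delta_b\rangle\le\eta\|\delta_b\|^2+\|\Delta_b\|^2/(4\eta)$. Successive blocks of one copy start $2B$ rounds apart. For $b\ge2$, smoothness and Lemma 1 therefore give
$$\|\delta_b\|\le\|e_b\|+\|e_{b-1}\|+2\sqrt{2B\theta}+\|\Delta_{b-1}\|.$$
Thus $\mathbb E\|\delta_b\|^2\le10E^2+4\mathbb E\|\Delta_{b-1}\|^2$ for $b\ge2$, while $\mathbb E\|\delta_1\|^2\le2+2E^2$.

Since $4\eta\le1/(4\eta)$, the negative term in (15) absorbs all the terms $\|\Delta_b\|^2$. What remains is at most
$$\frac S\eta+S+\frac S{4\eta}+2\eta+11\eta NE^2,$$
which proves (14).

*Case $\eta>1/4$.* Here $\chi=0$ and $1/\rho=4\eta$, so the bracket in (15) does not involve $u$. Since $y_{b+1}=m_b-\rho\Delta_b$, smoothness gives
$$\langle\nabla F_b(m_b),\Delta_b\rangle\le4\eta\big(F_b(m_b)-F_b(y_{b+1})\big)+\frac{\|\Delta_b\|^2}{8\eta}.$$
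Also $\langle e_b,\Delta_b\rangle\le\eta\|e_b\|^2+\|\Delta_b\|^2/(4\eta)$. By Lemma 4, the expectation of the bracket is at most
$$4\eta\Big(\mathbb E[F_b(y_b)-F_b(y_{b+1})]+3B\theta\Big)+\eta E^2.$$
By Assumptions 2 and 3,
$$\sum_b\big(F_b(y_b)-F_b(y_{b+1})\big)=F_1(y_1)-F_N(y_{N+1})+\sum_{b=2}^N(F_b-F_{b-1})(y_b)\le1+2\Theta\le3\Theta.$$
Since $3BN\theta\le3\Theta/2$, (14) follows.

**Step 5: tuning.** We have
$$BNE^2\le TV/2+8B\Theta,\qquad\nu\beta T\le\nu T\mu^2(1+4\eta)\le\nu T\mu^2+4\eta B\Theta.$$
Insert Step 1 and (12)–(14) into (11), and add the two copies and the final rounds. This gives
$$\mathcal R_j\le C\Big(B\sqrt{\Theta S}+\nu T\mu^2+\frac{BS}\eta+\eta(B\Theta+TV)\Big).$$
With the stated step size,
$$\mathcal R_j\le C\Big(B\sqrt{\Theta S}+\nu T\mu^2+d\kappa\sqrt{TS/n}\Big).\tag{16}$$

For (i), we have $\nu T\mu^2=X_\nu\le\nu\Theta$, so $\mu\le\sqrt\theta$ as required. If $X_\nu$ equals the first entry of its minimum, the last term of (16) also equals $X_\nu$. Otherwise $\kappa=\sqrt\theta$, and that term is at most $d\sqrt{\Theta S}$.

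For (ii), $\mu\le\sqrt\theta$ because $\Theta\ge1$. Moreover $\nu T\mu^2=\nu\le B$ and $\kappa=\sqrt\theta$. In both parts, $B\le4d+\tau$ completes the proof. ∎

### D. Proof of Theorem 2

We draw the losses at random before play. A lower bound on the average regret then holds for some realization.

**Part (i).** Let $\varphi_k$ be independent and uniform on $[0,2\pi)$, and set
$$f_{i,k}(x)=\frac\theta2\sin\big([x]_1/\sqrt\theta+\varphi_k\big),$$
where $[x]_1$ is the first coordinate. These losses are admissible.

The gradient at $x_{j,k}$ is $\frac12\sqrt\theta\,\gamma_k\mathbf e_1$, where $\gamma_k=\cos([x_{j,k}]_1/\sqrt\theta+\varphi_k)$ and $\mathbf e_1$ is the first basis vector. Given the past and $x_{j,k}$, the variable $\gamma_k$ is the cosine of a uniform angle. So the $\gamma_k$ are independent, and $\mathbb E\langle\nabla f_k(x_{j,k}),x_{j,k}\rangle=0$.

Split time into $M=\lfloor S\rfloor$ intervals, each of length at least $T/(2M)$. On an interval of length $w$, let $Z=\sum_k\gamma_k$ and take $u_k=-\frac12\operatorname{sign}(Z)\mathbf e_1$. The path length is at most $M-1\le\omega$.

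We have $\mathbb EZ^2=w/2$ and $\mathbb EZ^4\le3w^2/4$. Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{w/6}.$$
The expected regret is therefore at least $\frac M4\sqrt{\theta T/(12M)}\ge c\sqrt{\Theta S}$.

**Part (ii).** By part (i), it suffices to prove the bound $cX_1$. If $X_1<10S$, then $X_1\le\sqrt{10\,\Theta S}$ because $X_1\le\Theta$, and part (i) applies. So assume $X_1\ge10S$, and set
$$M=\lfloor S\rfloor,\qquad J=\lceil T/X_1\rceil,\qquad H=\Big\lfloor\frac T{5SJ}\Big\rfloor,\qquad\sigma=\frac1{8\sqrt J}.$$
Then $J\le2T/X_1$ and $H\ge1$. The two entries in the definition of $X_1$ give $J\ge1/\theta$ and $J^3\ge nT/(d^2\theta^2S)$. Hence
$$\sigma^2\le\theta/2,\qquad16nH\sigma^4\le d^2\theta^2.\tag{17}$$

*Construction.* Let $q_\ell(t)=\ell^{-1}\cos^2(\pi t/(2\ell))$ on $[-\ell,\ell]$, extended by zero. This density is symmetric and continuously differentiable, and $\int(q_\ell')^2/q_\ell=\pi^2/\ell^2$. Define
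$$\psi(w)=\sigma\big(\sqrt{\sigma^2+\|w\|^2}-\sigma\big).$$
This function is convex and $1$-smooth, and $\|\nabla\psi\|\le\sigma$ everywhere. It also satisfies
$$\langle\nabla\psi(w),w\rangle=\frac{\sigma\|w\|^2}{\sqrt{\sigma^2+\|w\|^2}}\ge\frac{\min\{\|w\|,2\sigma\}^2}{\sqrt5}.\tag{18}$$

The losses are $f_{i,k}(x)=\psi(x-o_k)+\varepsilon_{i,k}$, where the constants $\varepsilon_{i,k}$ are independent with density $q=q_{\theta/4}$. The centers $o_k$ run through $M$ independent epochs, each consisting of $J$ phases of $H$ rounds.

Within an epoch, let $A_0=0$. Draw independent vectors $h_1,\dots,h_J$ whose coordinates are independent with density $q_{\sigma/\sqrt d}$, so that $\|h_p\|\le\sigma$. The center in phase $p$ is
$$A_p=A_{p-1}+h_p\mathbf 1\{\|A_{p-1}\|\le1/4\}.$$
Thus $(A_p)$ is a martingale in $\Omega$. Call phase $p$ *active* if $\|A_{p-1}\|\le1/4$. Since $\mathbb E\|A_{p-1}\|^2\le J\sigma^2=1/64$, each phase is active with probability at least $3/4$.

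Between epochs, the center returns to $0$ along a segment in $4J$ equal steps. After the last epoch it stays fixed. The schedule fits because $M(JH+4J)\le5SJH\le T$.

The center moves by at most $\sigma$ per round. Each loss therefore changes by at most $\sigma^2+\theta/2\le\theta$, so the losses are admissible. They are also bounded by $1/2$ on $\Omega^+$.

As the benchmark, take $u_k=A_J$ throughout each epoch, and $u_k=o_k$ in all other rounds. Each return and each jump at the start of a later epoch has length at most $1/2$. The path length is thus at most $M-1\le\omega$.

*Regret equals tracking error.* Rounds outside the epochs contribute nonnegative regret by (18). In phase $p$, the decision $x_{j,k}$ does not depend on $h_{p+1},\dots,h_J$. The martingale property gives
$$\mathbb E\langle\nabla f_k(x_{j,k}),x_{j,k}-A_J\rangle=\mathbb E\langle\nabla\psi(x_{j,k}-A_p),x_{j,k}-A_p\rangle.\tag{19}$$
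The integrand on the right is nonnegative.

*The center cannot be tracked.* Fix a round $k$ in phase $p$. Condition on the random seeds of the algorithm and on everything before the phase, and suppose the phase is active. Write $h=h_p$, and let $\varpi$ be its density.

List the observations made in this phase before round $k$ as $Y=(Y_1,\dots,Y_r)$, in order of time, with $r\le nH$. The $t$-th query $w_t$ is a function of $Y_1,\dots,Y_{t-1}$. The joint density of $(h,Y)$ is
$$\mathsf p(h,Y)=\varpi(h)\prod_{t=1}^r q\big(Y_t-\psi(w_t-A_{p-1}-h)\big).$$
It is continuously differentiable and compactly supported in $h$. Since it is nonnegative, its gradient in $h$ vanishes wherever it does.

With $\varepsilon_t$ denoting the constant added in the $t$-th observation, the score is
$$\Lambda=\nabla_h\log\mathsf p=\nabla\log\varpi(h)+\sum_{t=1}^r\frac{q'}q(\varepsilon_t)\,\nabla\psi(w_t-A_p).$$
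Each $(q'/q)(\varepsilon_t)$ has mean zero and is independent of $h$ and the earlier constants. The summands are therefore orthogonal, and (17) gives
$$\mathbb E\|\Lambda\|^2\le\frac{\pi^2d^2}{\sigma^2}+\frac{16\pi^2nH\sigma^2}{\theta^2}\le\frac{2\pi^2d^2}{\sigma^2}.\tag{20}$$

Let $\hat h=\mathcal P_{\sigma\mathbb B}(x_{j,k}-A_{p-1})$, which is a function of $Y$. Integration by parts in $h$ gives $\mathbb E\langle\hat h-h,\Lambda\rangle=d$. By Cauchy–Schwarz and (20),
$$\mathbb E\|\hat h-h\|^2\ge\frac{\sigma^2}{2\pi^2}.$$
Moreover, $\|\hat h-h\|\le\min\{\|x_{j,k}-A_p\|,2\sigma\}$. Using (18) and removing the conditioning, we find that (19) is at least
$$\frac34\cdot\frac{\sigma^2}{2\sqrt5\,\pi^2}\ge\frac{\sigma^2}{60}.$$

Sum over the $MJH$ rounds of the epochs, and use $M\ge S/2$ and $H\ge T/(10SJ)$. The expected regret is at least
$$\frac{MJH\sigma^2}{60}=\frac{MH}{3840}\ge\frac{T}{76800\,J}\ge cX_1.\qquad∎$$

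### E. Proof of Corollary 3

Use the preceding construction with one epoch and $\theta=1$, and replace $\psi$ by $\psi/\sigma$. Take
$$J=\lceil\sqrt T/d\rceil,\qquad H=\lfloor T/J\rfloor,\qquad\sigma=\frac1{8\sqrt J}.$$
The losses are convex, differentiable, $1$-Lipschitz and bounded by $3$ on $\Omega^+$.

The second term in (20) becomes $16\pi^2H$. This is at most $\pi^2d^2/\sigma^2$ because $H\le d^2J$, so the final bound in (20) still holds. The right side of (18) is divided by $\sigma$, so each round of the epoch contributes at least $\sigma/60$.

Since $JH\ge T/2$ and $J\le2\sqrt T/d$, the expected regret is at least $T/(960\sqrt J)\ge c\sqrt d\,T^{3/4}$. ∎
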